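# Multiple testing of correlations under independent fat-tailed shocks: a sharp boundary at kurtosis five

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiple testing (MT) estimator of Bailey, Pesaran and Smith compares every sample correlation with one normal critical value. This paper determines how large that value must be when the $N$ variables are linear combinations of independent shocks with kurtosis at most $\mu$, where $\mu\ge3$. The $T$ observations are IID, $N\le T^\nu$, and the shocks have bounded moments of some order above $4(1+\nu)$. The variance of a single test statistic can be inflated by $(\mu-1)/2$. We show that, for every loading matrix, the largest estimation error and the number of false positives obey bounds with the factor $\max\{1,(\mu-1)/4\}$ in its place, and that this factor is attained. If $\mu<5$ and the largest eigenvalue of the correlation matrix is at most $N^{1-\beta}$ for some $\beta>0$, the unadjusted Bonferroni rule has asymptotically the same family-wise error rate as under normality. For every shock distribution with kurtosis above five, an orthogonal loading matrix drives that rate to one. When $\mu\ge5$, the MT estimator with a suitable critical value attains the minimax boundary $2\sqrt{(\mu-1)\ln N/T}$ for exact support recovery. Thresholding studentised correlations at a common cut-off then needs at least 45 per cent more observations in the worst case.

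**JEL Classifications:** C12, C13

**Keywords:** Multiple testing, Sparse correlation matrices, Non-linear dependence, Thresholding, Minimax lower bounds

## 1 Introduction

Large correlation matrices are commonly regularised by setting small sample correlations to zero. Bickel and Levina (2008) apply one threshold to all sample covariances, while Cai and Liu (2011, CL) first divide each by its estimated standard error. Bailey, Pesaran and Smith (2019, BPS) take the threshold from a multiple testing argument. They compare $\sqrt T|\hat\rho_{ij}|$ with the normal critical value for level $p/f(N)$, where $N$ is the number of variables and $T$ the number of observations.

Outside the Gaussian case, uncorrelated variables need not be independent. For an uncorrelated standardised pair, $\sqrt T\hat\rho_{ij}$ has asymptotic variance $\kappa_{ij}=E(y_{it}^2y_{jt}^2)$, and Lemma 6 of BPS bounds the size of each test accordingly.[^1] With $f(N)=N^\delta$, summing that bound over pairs gives about $N^{2-\delta/\kappa_{\max}}$ false positives, where $\kappa_{\max}$ is the largest $\kappa_{ij}$. On this reckoning, any $\kappa_{\max}>1$ calls for a larger critical value. In their Lemma 8, BPS ask whether fat tails must produce such inflation, and consider linear combinations of independent chi-squared shocks.

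[^1]: Lemma numbers for BPS refer to the technical supplement of the working paper version.

This paper settles the question for independent shocks and arbitrary loadings, with IID observations and a moment condition linking $N$ and $T$. If the shocks have kurtosis $\mu$, then $\kappa_{\max}$ can equal $\kappa=(\mu-1)/2$, so individual tests can be oversized as soon as $\mu>3$. Taken together, however, the tests are governed by the factor $\max(1,\kappa/2)$, and our examples show that no smaller factor will do. No adjustment of $\delta$ is needed up to kurtosis five. Beyond five, the exponent needed is exactly half of that suggested by pair-wise bounds. In that range we also prove that no procedure improves on the constant attained by the MT estimator in support recovery.

The largest sample correlation has been studied extensively. Jiang (2004) obtained its Gumbel limit for independent variables, and Cai and Jiang (2011) and Shao and Zhou (2014) extended the range of dimensions and moments. Cai and Jiang (2011) and Jiang and Pham (2023) also treat particular dependence structures. The closest work is Xiao and Wu (2013), who cover linear processes under the moment condition used here. They studentise every entry, which removes the unequal variances that are our subject. Chernozhukov, Chetverikov and Kato (2013, 2017, CCK) approximate the unstudentised maximum by that of a Gaussian vector. Its covariance matrix depends on the loadings and kurtoses, and their results do not say how large its maximum can be.

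A fourth moment of five also appears in Heiny and Kleemann (2023), as the limit of a Poisson approximation argument for the largest distance between points with IID coordinates. There it arises from correlation among statistics of equal variance, and the first-order size of the maximum has no transition. Here the first-order size itself changes. Our proof takes a first moment on a restricted event, an idea familiar from the generalised random energy model of Derrida (1985). That model has a given tree structure. We replace it with a counting inequality for shared shocks that holds for every loading matrix.

Section 2 sets out the model. Section 3 gives the results on false positives, and Section 4 those on support recovery. Section 5 concludes. Lemmas and proofs are in the Appendix.

**Notation.** $\lambda_{\max}(\cdot)$ is the largest eigenvalue, $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$. $C$ denotes a positive constant that does not depend on $N$ or $T$ and may change between occurrences. "With probability approaching one" is abbreviated to wpa1.

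## 2 The MT estimator under independent shocks

Sample correlations do not depend on location or scale, so we work with standardised observations generated by
$$
\mathbf y_t=\mathbf P\mathbf u_t,\qquad t=1,2,\dots,T. \tag{1}
$$
Here $\mathbf P=(p_{ir})$ is a non-random matrix with $N$ rows $\mathbf p_i'$ of unit length and any finite number of columns. The correlation matrix is $\mathbf R=(\rho_{ij})=\mathbf P\mathbf P'$.

**Assumption 1** *The vectors $\mathbf u_t$ are IID over $t$. Their elements $u_{rt}$ are independent, with $E(u_{rt})=0$, $E(u_{rt}^2)=1$ and $E(u_{rt}^4)\le\mu$, for a fixed $\mu\ge3$.*

**Assumption 2** *$N\to\infty$, $N\le T^\nu$ and $\sup_rE|u_{rt}|^s\le K$, for fixed $\nu>0$, $s>4(1+\nu)$ and $K<\infty$.*

The loadings and the shock distributions may change with $N$ and $T$. Our upper bounds hold along every such sequence, and are therefore uniform. In the lower bounds, $K$ is taken large enough to admit normal shocks and shocks bounded by $2\sqrt\mu$.

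Let $\hat\rho_{ij}$ be the Pearson sample correlation, set to zero if a sample variance vanishes. For fixed $0<p<1$, the MT estimator retains $\hat\rho_{ij}$ if
$$
\sqrt T|\hat\rho_{ij}|>c_p(N)=\Phi^{-1}\left(1-\frac p{2f(N)}\right), \tag{2}
$$
and replaces it by zero otherwise. If $\ln f(N)/\ln N\to\delta>0$, then $c_p^2(N)\sim2\delta\ln N$. We call a pair $i<j$ *null* if $\rho_{ij}=0$, and write $V$ for the number of null pairs retained. Define
$$
\kappa=\frac{\mu-1}2,\qquad \tau=\max\left(1,\frac\kappa2\right),\qquad \gamma_r=E(u_{rt}^4)-3 .
$$

The following variance formula is standard; see Xiao and Wu (2013).

**Proposition 1** *Under Assumption 1,*
$$
E(y_{it}^2y_{jt}^2)=1+2\rho_{ij}^2+\sum_r\gamma_rp_{ir}^2p_{jr}^2. \tag{3}
$$
*For a null pair this quantity, $\kappa_{ij}$, is at most $\kappa$.*

**Remark 1** The conclusion of Lemma 8 of BPS, that fat tails need not cause inflation, is correct, as $\mathbf P=\mathbf I_N$ shows. The calculation in its proof gives the value one for every $\mathbf P$, and omits the last two terms of (3).

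Our examples share one building block. A *$\rho$-pair* consists of the variables
$$
y_{\pm}=\sqrt{\frac{1+\rho}2}\,u_1\pm\sqrt{\frac{1-\rho}2}\,u_2, \tag{4}
$$
which have correlation $\rho$. A $0$-pair whose shocks have kurtosis $\mu$ attains the bound in Proposition 1. The *paired design* consists of $\lfloor N/2\rfloor$ independent $0$-pairs. In all constructions, variables not otherwise specified are further independent shocks. The paired design thus has an orthogonal $\mathbf P$ and $\mathbf R=\mathbf I_N$.

We write $F_\mu$ for the symmetric distribution on $\{0,\pm\sqrt\mu\}$ with total mass $1/\mu$ away from zero. It has variance one and kurtosis $\mu$.

## 3 Theoretical properties of the false positives

### 3.1 Arbitrary loadings

The first result requires neither sparsity nor a bound on the eigenvalues of $\mathbf R$.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold, and let $\epsilon>0$.*

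*(a) Wpa1,*
$$
\max_{i<j}|\hat\rho_{ij}-\rho_{ij}|\le(1+\epsilon)\sqrt{\frac{\max(4,\mu-1)\ln N}T}. \tag{5}
$$

*(b) If $\ln f(N)/\ln N\to\delta>0$, then $V\le N^{2-\delta/\tau+\epsilon}$ wpa1. In particular, $V=0$ wpa1 if $\delta>\max(2,\kappa)$.*

*(c) Both bounds are sharp for every $\mu\ge3$. There is a sequence of models satisfying the assumptions in which (5), with $1-\epsilon$ in place of $1+\epsilon$, fails wpa1. For each $0<\delta<2\tau$ there is one in which $V\ge N^{2-\delta/\tau-\epsilon}$ wpa1.*

The reason can be described informally. By (3), appreciable inflation requires shocks on which both variables load heavily, and each variable can load heavily on only a few shocks. The inflated parts of the $N(N-1)/2$ statistics are therefore driven by about $N$ sample variances of shocks. They face a multiplicity of $N$, while the remaining parts face a multiplicity of $N^2$. The two balance when $\kappa\ln N=\ln N^2$, that is, at $\mu=5$. The proof must also show that the two parts cannot reinforce each other.

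### 3.2 The Bonferroni critical value

Below kurtosis five, the nominal level is preserved as well as the exponent. Let $\Pr_G$ denote probability for Gaussian observations with the same $\mathbf R$.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold, and let $f(N)=N(N-1)/2$.*

*(a) Suppose that $\mu<5$ and $\lambda_{\max}(\mathbf R)\le N^{1-\beta}$ for a fixed $\beta>0$, or that $\mu=5$ and $\lambda_{\max}(\mathbf R)=o[(\ln N)^{1/4}]$. Then*
$$
\Pr(V>0)-\Pr\nolimits_G(V>0)\to0,\qquad \limsup\Pr(V>0)\le p.
$$
*If $\mathbf R=\mathbf I_N$, then $\Pr(V>0)\to1-e^{-p}$.*

*(b) Suppose that the shocks have a common fixed distribution with kurtosis above five. Then $\Pr(V>0)\to1$ in the paired design.*

Under our assumptions, therefore, the Bonferroni rule is asymptotically valid for all orthogonal transformations of IID shocks if and only if their kurtosis is at most five. For the standardised chi-squared shocks considered by BPS, this means at least six degrees of freedom. Logistic shocks qualify, and Laplace shocks do not.

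**Remark 2** These results cannot be obtained by sharpening the bound for each pair. Take $M=\lceil N^\beta\rceil$ independent $0$-pairs with shocks $F_\mu$, where $0<\beta<1$, and repeat each variable $\lfloor N/(2M)\rfloor$ times. Then $\lambda_{\max}(\mathbf R)\le N^{1-\beta}$. For the Bonferroni rule, Lemma 3(c) gives
$$
E(V)\ge N^{2-\beta-2/\kappa+o(1)}.
$$
If $3<\mu<5$ and $\beta$ is small, the expected number of false positives grows as a power of $N$. Yet the probability of any false positive is asymptotically at most $p$.

### 3.3 The role of the remaining conditions

The moment exponent in Assumption 2 cannot be lowered, and the eigenvalue condition in Theorem 2(a) cannot be dropped.

**Proposition 2** *Let $f(N)=N(N-1)/2$.*

*(a) Let $N=\lfloor T^\nu\rfloor$ and $0<s<4(1+\nu)$. There is a shock distribution with kurtosis below three and finite $s$th moment for which $\Pr(V>0)\to1$ in the paired design.*

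*(b) For every $\mu>3$ and all sufficiently small $p$, there is a sequence of models satisfying Assumptions 1 and 2, with $\lambda_{\max}(\mathbf R)$ of order $N/\sqrt{\ln N}$, for which $\lim\Pr(V>0)>p$.*

## 4 Support recovery

Let $\mathcal M(b)$ be the class of models satisfying Assumptions 1 and 2 in which every non-zero correlation obeys $|\rho_{ij}|\ge b\sqrt{\ln N/T}$. A procedure *recovers the support* if it selects exactly the non-null pairs.

For comparison, the adaptive thresholding estimator of CL selects the pairs for which $|t_{ij}|$ exceeds a common cut-off, where
$$
t_{ij}=\frac{\sqrt T\hat\rho_{ij}}{(\hat\kappa_{ij}-\hat\rho_{ij}^2)^{1/2}},\qquad \hat\kappa_{ij}=\frac1T\sum_{t=1}^T\hat y_{it}^2\hat y_{jt}^2 .
$$
Here $\hat y_{it}$ is $y_{it}$ standardised by its sample mean and variance.

**Theorem 3** *Fix $\mu\ge3$ and $b>0$.*

*(a) Let $f(N)=N^\delta$ with $\delta>2\tau$. The MT estimator recovers the support wpa1, uniformly over $\mathcal M(b)$, if $b>\sqrt{2\delta}+2\sqrt\tau$. Along sequences with at most $N^{1+o(1)}$ non-null pairs, $b>\sqrt{2\delta}+\sqrt{\mu-1}$ suffices.*

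*(b) If $b<2\sqrt{\mu-1}$, then for every procedure the worst-case probability of recovery over $\mathcal M(b)$ tends to zero.*

*(c) If $b<(1+\sqrt2)\sqrt{\mu-1}$, there is a sequence of models in $\mathcal M(b)$ in which, wpa1, no common cut-off for $|t_{ij}|$ recovers the support.*

*Parts (b) and (c) hold even if each variable is correlated with at most one other.*

For $\mu\ge5$, the first requirement in (a) decreases to $b>2\sqrt{\mu-1}$ as $\delta\downarrow\kappa$. By (b), this is the minimax boundary, whether or not $\mathbf R$ is sparse. The sample size needed for a given smallest correlation is proportional to $b^2$. Studentising therefore raises it by a factor of at least $(1+\sqrt2)^2/4\approx1.457$ in the worst case. Since (c) covers all cut-offs at once, cross-validation cannot remove this loss.

For $3<\mu<5$ and at most $N^{1+o(1)}$ non-null pairs, the MT estimator succeeds with a suitable $\delta$ whenever $b>2+\sqrt{\mu-1}$. This is again strictly below the constant in (c).

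## 5 Concluding remarks

When non-linear dependence comes from mixing independent shocks, the variance inflation of a single test overstates the adjustment needed for the whole family. Under Assumptions 1 and 2, the worst-case factor is $\max(1,\kappa/2)$ rather than $\kappa$.

Independence of the shocks is used throughout, so the multivariate $t$ distribution also studied by BPS is not covered. At kurtosis exactly five, we have established the nominal level only for slowly growing eigenvalues. Below five, Theorem 3 bounds the minimax constant for support recovery but does not determine it.

## Appendix A Mathematical proofs

Write $L=\ln N$ and $z_{ij}=\sqrt T(\hat\rho_{ij}-\rho_{ij})$. Dropping the time index, let
$$
q_{ij}=y_iy_j-\tfrac12\rho_{ij}(y_i^2+y_j^2)=\mathbf u'\mathbf A\mathbf u,
$$
where $\mathbf A=\tfrac12(\mathbf p_i\mathbf p_j'+\mathbf p_j\mathbf p_i')-\tfrac12\rho_{ij}(\mathbf p_i\mathbf p_i'+\mathbf p_j\mathbf p_j')$. Direct calculation gives
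$$
\operatorname{tr}\mathbf A=0,\qquad 2\operatorname{tr}\mathbf A^2=(1-\rho_{ij}^2)^2,\qquad A_{rr}=p_{ir}p_{jr}-\tfrac12\rho_{ij}(p_{ir}^2+p_{jr}^2). \tag{A.1}
$$
The variables $u_r^2-1$ and $u_ru_{r'}$, $r<r'$, are mutually uncorrelated. Hence, for any symmetric $\mathbf A$ and $\mathbf B$,
$$
\operatorname{Cov}(\mathbf u'\mathbf A\mathbf u,\mathbf u'\mathbf B\mathbf u)=2\operatorname{tr}(\mathbf A\mathbf B)+\sum_r\gamma_rA_{rr}B_{rr}. \tag{A.2}
$$

Besides the inequalities of Bernstein and Rosenthal, we use three published results.

**(F1)** (Feller, 1943.) Let $X_1,\dots,X_T$ be IID with mean zero, variance $\sigma^2$ and $|X_t|\le e_T\sigma\sqrt T$. If $e_T(1+x_T^3)\to0$, then $\Pr(\sum_tX_t>x\sigma\sqrt T)/\bar\Phi(x)\to1$ uniformly in $0\le x\le x_T$.

**(F2)** (CCK, 2017, Proposition 2.1.) Let $\mathbf X_t\in\mathbb R^D$ be IID and centred, with entries bounded by $B_T\ge1$ and variances bounded away from zero and infinity. The probabilities that $T^{-1/2}\sum_t\mathbf X_t$ and a centred normal vector with the same covariance matrix lie in a given rectangle differ by at most $C[B_T^2\ln^7(DT)/T]^{1/6}$.

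**(F3)** (CCK, 2013, Lemmas 2.1 and 3.1.) Consider centred normal vectors in $\mathbb R^D$ with variances bounded away from zero and infinity. The largest entry lies within $e$ of a given point with probability at most $Ce\,[1\vee\ln(D/e)]^{1/2}$. If two covariance matrices differ by at most $e$ in each entry, the distribution functions of the largest entries differ by at most $Ce^{1/3}[1\vee\ln(D/e)]^{2/3}$.

### A.1 Statement of technical lemmas

Assumptions 1 and 2 are maintained in all three lemmas.

**Lemma 1** *Let $\mathbf w$ be a list of $O(N)$ unit-variance linear combinations of the shocks that includes $y_1,\dots,y_N$. Consider polynomials $\xi$ in $\mathbf w$ of degree at most two, with mean zero and with absolute coefficients summing to at most a fixed constant. There exist $\eta>0$ and random variables $S(\xi)$, linear in the polynomial $\xi$ and depending only on the observations of the entries of $\mathbf w$ that appear in it, with the following properties.*

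*(a) $\max_{i<j}|z_{ij}-S(q_{ij})|=O_p(T^{-\eta})$.*

*(b) For any fixed $C$, uniformly in $\xi$ and $0\le x\le C\sqrt L$, and for large $N$,*
$$
\Pr(|S(\xi)|>x)\le3e^{-x^2/(2v)}\quad\text{whenever }v\ge\max\{\tfrac12,\operatorname{Var}\xi\}. \tag{A.3}
$$
*If $\operatorname{Var}\xi\ge1/2$, then also*
$$
\Pr(S(\xi)>x)=[1+o(1)]\,\bar\Phi\big(x/\sqrt{\operatorname{Var}\xi}\big). \tag{A.4}
$$

*(c) Let $\mathcal A$ be a non-random set of pairs with $\operatorname{Var}q_{ij}\ge1/2$. Let $(G_{ij})_{\mathcal A}$ be a centred normal vector whose covariances differ from those of $(q_{ij})_{\mathcal A}$ by $O(L^{-3})$, uniformly. Then*
$$
\sup_x\Big|\Pr\big(\max_{\mathcal A}|z_{ij}|>x\big)-\Pr\big(\max_{\mathcal A}|G_{ij}|>x\big)\Big|\to0.
$$

*(d) $\max_{i<j}|\hat\kappa_{ij}-E(y_i^2y_j^2)|\to_p0$.*

The next lemma is the main step.

**Lemma 2** *Let $k=\min(\kappa,2)$, so that $\kappa=\tau k$. Fix $\delta,\epsilon>0$. There is an event $\mathcal G$ with $\Pr(\mathcal G)\to1$ such that, for large $N$ and every non-random set $\mathcal B$ of pairs,*
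$$
\sum_{(i,j)\in\mathcal B}\Pr\big(|z_{ij}|>\sqrt{2\delta L},\ \mathcal G\big)\le N^{-\delta/\tau+\epsilon}\,|\mathcal B|^{2-k}N^{2(k-1)}. \tag{A.5}
$$

**Lemma 3** *(a) Suppose that at least $N/4$ of the variables are independent standard normals, and let $0<\delta<2$. The number of their pairs with $|z_{ij}|>\sqrt{2\delta L}$ is $N^{2-\delta+o_p(1)}$.*

*(b) Suppose that the variables include $M$ independent $\rho$-pairs whose shocks have kurtosis $\mu$, where $\rho\to0$ and $\ln M/L\to m\in(0,1]$. Over these pairs,*
$$
\max z_{ij}/\sqrt L\to_p\sqrt{2\kappa m},\qquad \min z_{ij}/\sqrt L\to_p-\sqrt{2\kappa m}.
$$

*(c) For a $0$-pair with shocks $F_\mu$, if $x>0$ and $x^2/L\to2\delta>0$, then $\Pr(|z_{ij}|>x)=N^{-\delta/\kappa+o(1)}$.*

### A.2 Proofs of lemmas

**Proof of Lemma 1.** Rosenthal's inequality gives $E|w|^s\le C$ for every entry $w$ of $\mathbf w$. Choose $(1+\nu)/s<b_0<1/4$ and set $B=T^{b_0}$. For some $0<\eta<1/4$, each of
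$$
NTB^{-s},\qquad \sqrt T B^{2-s},\qquad B^{2-s/2},\qquad B^2/\sqrt T
$$
is $O(T^{-\eta})$. Let $\xi^\circ$ be the polynomial $\xi$ evaluated at the truncated entries $wI(|w|\le B)$, and define
$$
S(\xi)=T^{-1/2}\sum_t(\xi_t^\circ-E\xi_t^\circ).
$$
Applying Hölder's inequality to each monomial gives
$$
E|\xi-\xi^\circ|\le CB^{2-s},\qquad [E(\xi-\xi^\circ)^2]^{1/2}\le CB^{2-s/2}.
$$
Truncation therefore changes variances and covariances by $O(T^{-\eta})$. Also $|\xi^\circ|\le CB^2$.

Bernstein's inequality now bounds the left side of (A.3) by
$$
2\exp\left\{-\frac{x^2}{2v+C(1+x)T^{-\eta}}\right\}.
$$
Since $L\le\nu\ln T$, we have $(1+x^3)T^{-\eta}\to0$. This proves (A.3), and (F1) gives (A.4).

With probability $1-O(NTB^{-s})$, no observation is truncated. On that event $T^{-1/2}\sum_t\xi_t=S(\xi)+O(T^{-\eta})$. By (A.3) and a union bound, all first and second sample moments of $\mathbf y_t$ are then within $O_p(\sqrt{L/T})$ of their expectations. A Taylor expansion gives
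$$
z_{ij}=T^{-1/2}\sum_tq_{ij,t}+O_p(L/\sqrt T)
$$
uniformly over pairs, which proves (a).

For (c), apply (F2) to $(S(q_{ij}))_{\mathcal A}$ with $B_T=CB^2$. The error tends to zero. Next apply (F3) to the normal vectors augmented by their negatives. Changing the covariance matrix costs $O(L^{-1}L^{2/3})$. A shift of $T^{-\eta/2}$, which covers the error in (a) wpa1, costs $o(1)$.

For (d), the truncated products $y_i^2y_j^2$, $i\le j$, are bounded by $B^4$ and have second moments $O(B^4)$. Their means differ from $E(y_i^2y_j^2)$ by $o(1)$. As $B^4L/T\to0$, Bernstein's inequality shows that their sample means are uniformly consistent. In particular, the sample fourth moments are uniformly bounded wpa1, so $\max_iT^{-1}\sum_t(\hat y_{it}-y_{it})^4\to_p0$. Hölder's inequality completes the proof. ∎

**Proof of Lemma 2.** Fix a small $\theta\in(0,1)$.

*Step 1: counting shared shocks.* Let $H_i=\{r:p_{ir}^2\ge\theta\}$, so that $|H_i|\le1/\theta$. For any set $J$ of shocks, including the empty set, let
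$$
d(J)=\#\{i:J\subseteq H_i\}.
$$
Only sets with $d(J)\ge1$ are considered below. We have
$$
\sum_Jd(J)=\sum_i2^{|H_i|}\le2^{1/\theta}N. \tag{A.6}
$$
Put $J_{ij}=H_i\cap H_j$. At most $d(J)^2$ pairs have $J_{ij}=J$, and hence
$$
\sum_{i<j}\frac N{d(J_{ij})}\le N\sum_Jd(J)\le2^{1/\theta}N^2. \tag{A.7}
$$

*Step 2: the event $\mathcal G$.* Apply Lemma 1 to the list consisting of the $y_i$ and the shocks in $\bigcup_iH_i$. Let
$$
\Delta_r=S(u_r^2-1),\qquad \ell_J=\ln[N/d(J)]+\theta L,
$$
and note that $\ell_J\le2L$. Let $\mathcal G$ be the event that $\max_{i<j}|z_{ij}-S(q_{ij})|\le1$ and
$$
\sum_{r\in J}\Delta_r^2\le4\kappa\ell_J\quad\text{for all }J. \tag{A.8}
$$

For non-empty $J$, choose a finite set of unit vectors $\mathbf e\in\mathbb R^J$ such that $\max_{\mathbf e}(\mathbf e'\mathbf x)^2\ge(1-\theta/4)\|\mathbf x\|^2$ for all $\mathbf x$. Since $|J|\le1/\theta$, its size can be bounded in terms of $\theta$ alone. Each $\sum_{r\in J}e_r(u_r^2-1)$ has variance at most $\mu-1=2\kappa$. By (A.3), the inequality in (A.8) fails for a given $J$ with probability at most
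$$
Ce^{-(1-\theta/4)\ell_J}\le C\,\frac{d(J)}N\,N^{-\theta/2}.
$$
Summing with (A.6), and using Lemma 1(a), gives $\Pr(\mathcal G)\to1$.

*Step 3: removing part of the shared component.* Fix a pair, and write $\rho=\rho_{ij}$ and $J=J_{ij}$. With $\mathbf A$ as in (A.1), set
$$
g=2\sum_{r\in J}A_{rr}^2,\qquad g'=2\sum_{r\notin J}A_{rr}^2.
$$
The off-diagonal part of $\mathbf u'\mathbf A\mathbf u$ has variance $(1-\rho^2)^2-g-g'\ge0$. In particular $g\le1$.

For $r\notin J$, at least one of $p_{ir}^2$ and $p_{jr}^2$ is below $\theta$. Thus
$$
\sum_{r\notin J}p_{ir}^2p_{jr}^2\le2\theta,\qquad \sum_{r\notin J}(p_{ir}^2+p_{jr}^2)^2\le2+4\theta.
$$
By (A.1) and the triangle inequality, $\sqrt{g'}\le2\sqrt\theta+|\rho|\sqrt{1+2\theta}\le|\rho|+3\sqrt\theta$. Consequently
$$
(1-\rho^2)^2+g'\le1-\rho^2+\rho^4+15\sqrt\theta\le1+15\sqrt\theta. \tag{A.9}
$$

Let $\alpha=1-1/k\in[0,1/2]$, and define
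$$
\xi=q_{ij}-\alpha\sum_{r\in J}A_{rr}(u_r^2-1).
$$
Using $\kappa=\tau k$ and $\tau\ge1$, and then $k\le2$ and (A.9), we obtain
$$
\begin{aligned}
\operatorname{Var}\xi&\le[(1-\rho^2)^2-g-g']+\kappa g'+\kappa g/k^2\\
&\le\tau\,[(1-\rho^2)^2+(k-1)g'-\alpha g]\\
&\le\tau\,[1+15\sqrt\theta-\alpha g]=:v .
\end{aligned}
$$
Note that $v\ge1/2$.

*Step 4: combining the two parts.* On $\mathcal G$, by (A.8) and $\alpha k=k-1$,
$$
|S(q_{ij})-S(\xi)|=\alpha\Big|\sum_{r\in J}A_{rr}\Delta_r\Big|\le\alpha\sqrt{2\kappa g\ell_J}=\sqrt{\tau\alpha g}\,\sqrt{2(k-1)\ell_J}.
$$
Since $v+\tau\alpha g=\tau(1+15\sqrt\theta)$, the Cauchy–Schwarz inequality yields
$$
S(q_{ij})^2\le\tau(1+15\sqrt\theta)\left[\frac{S(\xi)^2}v+2(k-1)\ell_J\right].
$$
For large $N$, the event $\{|z_{ij}|>\sqrt{2\delta L}\}\cap\mathcal G$ therefore implies
$$
\frac{S(\xi)^2}{2v}>\frac{\delta L}{\tau(1+16\sqrt\theta)}-(k-1)\ell_J .
$$
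By (A.3), or trivially if the right side is negative,
$$
\Pr\big(|z_{ij}|>\sqrt{2\delta L},\ \mathcal G\big)\le3N^{-\delta/\tau+16\delta\sqrt\theta+\theta}\left[\frac N{d(J_{ij})}\right]^{k-1}.
$$
Finally $0\le k-1\le1$, so Jensen's inequality and (A.7) give
$$
\sum_{\mathcal B}\left[\frac N{d(J_{ij})}\right]^{k-1}\le|\mathcal B|^{2-k}\big(2^{1/\theta}N^2\big)^{k-1}.
$$
Choosing $\theta$ with $16\delta\sqrt\theta+\theta<\epsilon$ proves (A.5). ∎

**Proof of Lemma 3.** (a) The centred and normalised data vectors are independent and uniformly distributed on a sphere. Conditioning on any shared vector shows that the sample correlations are pair-wise independent. Each has density proportional to $(1-r^2)^{(T-4)/2}$, so $\Pr(|z_{ij}|>\sqrt{2\delta L})=N^{-\delta+o(1)}$. The count has mean $N^{2-\delta+o(1)}$ and variance at most its mean. Chebyshev's inequality gives the result.

(b) For a $\rho$-pair, $q_{ij}=\tfrac12(1-\rho^2)(u_1^2-u_2^2)$, with variance $(1-\rho^2)^2\kappa\to\kappa$. The $M$ variables $S(q_{ij})$ are independent. By (A.4), for fixed $x>0$,
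$$
\Pr\big(\pm S(q_{ij})>x\sqrt L\big)=N^{-x^2/(2\kappa)+o(1)}.
$$
Multiplied by $M$, this tends to infinity if $x^2<2\kappa m$ and to zero if $x^2>2\kappa m$. Now use Lemma 1(a).

(c) The variables are bounded, so truncation has no effect for large $T$. For any fixed $D$, Bernstein's inequality and the Taylor expansion in Lemma 1 give $|z_{ij}-S(q_{ij})|\le CL/\sqrt T$ outside an event of probability $O(N^{-D})$. Take $D>\delta/\kappa$ and apply (A.4). ∎

### A.3 Proofs of propositions and theorems

**Proof of Proposition 1.** Apply (A.2) to $y_iy_j$ and add $\rho_{ij}^2$ to obtain (3). For a null pair, (A.1) gives $\sum_rp_{ir}^2p_{jr}^2\le\operatorname{tr}\mathbf A^2=1/2$. Hence $\kappa_{ij}\le1+(\mu-3)/2=\kappa$. ∎

**Proof of Theorem 1.** Take $\mathcal B$ in Lemma 2 to be the set of all pairs. The right side of (A.5) is then at most $N^{2-\delta/\tau+\epsilon}$. Choosing $\delta$ slightly above $2\tau$ and $\epsilon$ small proves (a), since $4\tau=\max(4,\mu-1)$. For (b), apply the lemma with an exponent slightly below the given $\delta$, and use Markov's inequality on $\mathcal G$.

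For (c) with $\mu\le5$, take independent normal variables. Both claims follow from Lemma 3(a).

For $\mu>5$, use shocks $F_\mu$. The paired design and Lemma 3(b), with $m=1$, give the first claim. For the second, we have $\delta<2\tau=\kappa$. Choose $m<1$ with $\delta/\kappa<m<\delta/\kappa+\epsilon/3$. Take $M=\lceil N^m\rceil$ independent $0$-pairs, and repeat each variable $\lfloor N/(2M)\rfloor$ times. By Lemma 3(b), one of the original pairs is retained wpa1, and so are all its copies. Thus, wpa1,
$$
V\ge\lfloor N/(2M)\rfloor^2\ge N^{2-2\delta/\kappa-\epsilon}=N^{2-\delta/\tau-\epsilon}. \qquad∎
$$

**Proof of Theorem 2.** Write $c=c_p(N)$, so that $\bar\Phi(c)=p/[N(N-1)]$ and $c^2\sim4L$.

(a) Let $h_{ij}=\sum_rp_{ir}^2p_{jr}^2$. Each column of $\mathbf P$ has squared length at most $\lambda_{\max}(\mathbf R)$, so
$$
\sum_{i,j}h_{ij}=\sum_r\Big(\sum_ip_{ir}^2\Big)^2\le N\lambda_{\max}(\mathbf R). \tag{A.10}
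$$
Let $\mathcal B$ be the set of null pairs with $h_{ij}>L^{-3}$, and let $\mathcal A$ contain the other null pairs. Then $|\mathcal B|\le N\lambda_{\max}(\mathbf R)L^3$. We first show that wpa1 no pair in $\mathcal B$ is retained.

If $\mu<5$, then $\tau=1$ and $k=\kappa<2$. Lemma 2 with $\delta=2-\epsilon$ bounds the probability of retaining such a pair by
$$
o(1)+N^{2\epsilon-\beta(2-\kappa)}L^{3(2-\kappa)},
$$
which tends to zero for small $\epsilon$.

If $\mu=5$, it suffices by Lemma 1(a) to bound the sum over $\mathcal B$ of $\Pr(|S(q_{ij})|>c-T^{-\eta/2})$. By (A.3), pairs with $\kappa_{ij}\le3/2$ contribute at most $N^{1-4/3+o(1)}$. By (3), the other pairs have $h_{ij}>1/4$, so by (A.10) there are at most $4N\lambda_{\max}(\mathbf R)$ of them. Since $\kappa_{ij}\le2$, (A.4) bounds the contribution of each by $C\bar\Phi(c/\sqrt2)$. Mills' ratio gives $e^{-c^2/2}=O(c/N^2)$, and so
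$$
\bar\Phi(c/\sqrt2)=O(c^{-1}e^{-c^2/4})=O(N^{-1}L^{-1/4}).
$$
These pairs therefore contribute $O(\lambda_{\max}(\mathbf R)L^{-1/4})=o(1)$.

Now consider $\mathcal A$. Let $(G_{ij})_{\mathcal A}$ be centred normal, with the covariances that the $q_{ij}$ have under normal shocks:
$$
\operatorname{Cov}(G_{ij},G_{i'j'})=\rho_{ii'}\rho_{jj'}+\rho_{ij'}\rho_{ji'} .
$$
Since $|\gamma_r|\le2$, (A.2) shows that the actual covariances differ from these by at most $2(h_{ij}h_{i'j'})^{1/2}\le2L^{-3}$. By Lemma 1(c),
$$
\Pr(V>0)=\Pr\big(\max_{\mathcal A}|G_{ij}|>c\big)+o(1).
$$
The probability on the right does not involve the shock distributions. The same argument applies to normal shocks, which proves the first claim. Each $G_{ij}$ is standard normal, so that probability is at most $2|\mathcal A|\bar\Phi(c)\le p$. If $\mathbf R=\mathbf I_N$, the $G_{ij}$ are independent and $|\mathcal A|\sim N(N-1)/2$, so it tends to $1-e^{-p}$.

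(b) Take $\mu$ to be the kurtosis of the shocks. By Lemma 3(b), the largest statistic over the $0$-pairs is $[\sqrt{\mu-1}+o_p(1)]\sqrt L$. This exceeds $c\sim2\sqrt L$ wpa1. ∎

**Proof of Proposition 2.** (a) Choose $s'$ with $\max(s,4)<s'<4(1+\nu)$. Take a symmetric variable whose absolute value equals one with probability $1-\epsilon_0$, and is otherwise Pareto on $[1,\infty)$ with index $s'$. Rescale it to unit variance. Its $s$th moment is finite, and its kurtosis is below three for small $\epsilon_0$.

Choose $0<a<1/2$ with $s'(1/4+a/2)<1+\nu$. For one $0$-pair, let $E_t$ be the event that
$$
T^{1/2+a}\le u_{1t}^2\le2T^{1/2+a},\qquad |u_{2t}|\le1,
$$
and that the other observations satisfy, for $r=1,2$,
$$
\max_{t'\ne t}u_{1t'}^2<T^{1/2+a},\qquad \Big|\sum_{t'\ne t}u_{rt'}\Big|+\Big|\sum_{t'\ne t}(u_{rt'}^2-1)\Big|\le T^{(1+a)/2}.
$$
The conditions on the other observations hold wpa1, because the fourth moment is finite. The $E_t$ are disjoint, so their union has probability at least $C^{-1}T^{1-s'(1/4+a/2)}$.

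Let $\hat v_1$ and $\hat v_2$ be the sample variances of the two shocks. On the union, both are $1+o(1)$ and $\hat v_1-\hat v_2\ge[1-o(1)]T^{a-1/2}$. The pair has sample covariance $(\hat v_1-\hat v_2)/2$, and its two sample variances average $(\hat v_1+\hat v_2)/2$. Hence, for large $T$,
$$
\sqrt T\hat\rho\ge\sqrt T\,\frac{\hat v_1-\hat v_2}{\hat v_1+\hat v_2}\ge T^a/3>c_p(N).
$$
The pairs are independent and $NT^{1-s'(1/4+a/2)}\to\infty$. Thus $\Pr(V>0)\to1$.

(b) Let $c=c_p(N)$, $M=\lfloor N/2\rfloor$ and $\omega=\vartheta/c$, for a constant $\vartheta>0$. Let $(y_+,y_-)$ be a $0$-pair with shocks $F_\mu$, and let $e_1,\dots,e_N$ be independent normal shocks. Set
$$
y_i=\sqrt\omega\,y_++\sqrt{1-\omega}\,e_i\quad(i\le M),\qquad y_j=\sqrt\omega\,y_-+\sqrt{1-\omega}\,e_j\quad(j>M).
$$
Then $\lambda_{\max}(\mathbf R)\sim\omega N/2$, and the null pairs are those with $i\le M<j$. By Lemma 1(c), their statistics may be replaced by
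$$
G_{ij}=\omega\sqrt\kappa\,\zeta_0+\sqrt{\omega(1-\omega)}\,(\zeta_i+\zeta_j)+(1-\omega)\zeta_{ij},
$$
where all the $\zeta$'s are independent standard normals.

Condition on $\zeta_0$, and let $\pi_{ij}=\Pr(|G_{ij}|>c\mid\zeta_0,\zeta_i,\zeta_j)$. Given $\zeta_0$, each $G_{ij}$ has variance $1-\omega^2$. Mills' ratio gives
$$
E\Big(\sum\pi_{ij}\,\Big|\,\zeta_0\Big)\to pW,\qquad W=\tfrac12e^{-\vartheta^2/2}\cosh(\vartheta\sqrt\kappa\,\zeta_0).
$$

Next, $E(\pi_{ij}^2\mid\zeta_0)$ is the probability that two jointly normal variables both exceed $c$ in absolute value. Their means and covariance are $o(1)$, and their variances are at most one. Their sum or their difference must then exceed $2c$ in absolute value, so this probability is at most $N^{-4+o(1)}$. Terms $\pi_{ij}$ with no common index are conditionally independent, and there are $O(N^3)$ other pairs of terms. It follows that $\sum\pi_{ij}\to_ppW$ and $\sum\pi_{ij}^2\to_p0$. Therefore
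$$
\Pr(V>0)=1-E\prod(1-\pi_{ij})+o(1)\to1-Ee^{-pW}.
$$
As $p\downarrow0$, the ratio of this limit to $p$ tends to $EW=\tfrac12e^{(\kappa-1)\vartheta^2/2}$. Since $\kappa>1$, we can choose $\vartheta$ so that $EW>1$. ∎

**Proof of Theorem 3.** (a) By Theorem 1(b), no null pair is retained wpa1. By Theorem 1(a), for any $\epsilon>0$, wpa1 every non-null pair has
$$
\sqrt T|\hat\rho_{ij}|\ge(b-2\sqrt\tau-\epsilon)\sqrt L.
$$
For small $\epsilon$ this exceeds $c_p(N)\sim\sqrt{2\delta L}$.

If there are at most $N^{1+o(1)}$ non-null pairs, apply Lemma 2 to them with any exponent $\delta'>\kappa$. The bound is $N^{k-\delta'/\tau+\epsilon+o(1)}$, which tends to zero for small $\epsilon$. Hence $2\sqrt\tau$ may be replaced by $\sqrt{2\kappa}=\sqrt{\mu-1}$.

(b) Choose $1<\mu'<\mu$ with $b<2\sqrt{\mu'-1}$, and put $\rho=b\sqrt{L/T}$. For $\varrho\in\{0,\rho\}$, let $Q_\varrho$ be the distribution of $(X_1+X_2,\,X_1-X_2)/\sqrt2$. Here $X_1$ and $X_2$ are independent and symmetric on $\{0,\pm\sqrt{\mu'}\}$, with
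$$
\Pr(X_1\ne0)=\frac{1+\varrho}{\mu'},\qquad \Pr(X_2\ne0)=\frac{1-\varrho}{\mu'}.
$$
This is a $\varrho$-pair with bounded shocks. Their kurtoses are $\mu'/(1\pm\varrho)$, which are at most $\mu$ for large $N$. Assign $Q_0$ or $Q_\rho$ to each of $M=\lfloor N/2\rfloor$ independent pairs by independent fair coin tosses. Every resulting model belongs to $\mathcal M(b)$.

The likelihood ratio for one observation on one pair is
$$
\frac{dQ_\rho}{dQ_0}=\left(1+\rho\,\frac{X_1^2-1}{\mu'-1}\right)\left(1-\rho\,\frac{X_2^2-1}{\mu'-1}\right).
$$
Its logarithm is bounded by $C\rho$ in absolute value. Under $Q_0$ it has mean $-[1+o(1)]\rho^2/(\mu'-1)$ and variance $[2+o(1)]\rho^2/(\mu'-1)$. Let $\Lambda$ be its sum over the $T$ observations. By (F1), the Bayes error for one pair satisfies
$$
e\ge\tfrac12\,Q_0^{\otimes T}(\Lambda>0)=N^{-b^2/[4(\mu'-1)]+o(1)}.
$$
Thus $Me\to\infty$. The posterior factorises over pairs, so the largest average probability of identifying all $M$ labels is $(1-e)^M$, which tends to zero. The worst-case probability of recovery is no larger.

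(c) The classes $\mathcal M(b)$ decrease in $b$, so we may assume that $b>\sqrt{2\kappa}$. Take $\lfloor N/4\rfloor$ independent $\rho$-pairs with $\rho=b\sqrt{L/T}$ and shocks $F_\mu$. Let the other variables be independent standard normals.

By Lemmas 1(d) and 3(b), the smallest $|t_{ij}|$ over the non-null pairs is
$$
\left[\frac{b-\sqrt{2\kappa}}{\sqrt\kappa}+o_p(1)\right]\sqrt L .
$$
By Lemmas 1(d) and 3(a), the largest $|t_{ij}|$ over the null pairs is at least $[2-o_p(1)]\sqrt L$. The first coefficient is below two exactly when
$$
b<(2+\sqrt2)\sqrt\kappa=(1+\sqrt2)\sqrt{\mu-1}.
$$
In that case, wpa1 some null pair ranks above some non-null pair, and every common cut-off fails. ∎
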